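# The redistributed bundle method with exact values and unbounded convexification parameters: stationarity off the constraint boundary, a counterexample on it

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal bundle method of Lv, Pang and Meng for minimizing $f$ subject to $c\le 0$ over a convex compact set, where $f$ and $c$ are lower-$C^1$. Its analysis, like that of the unconstrained method of Hare, Sagastizábal and Solodov, assumes bounded convexification parameters. We ask what the unmodified method does without this assumption. We suppose exact function values, one bundle for both functions, bounded and uniformly positive definite metrics, and a standard condition on null steps. With exact subgradients, every accumulation point with $c\ne0$ is stationary, so the unconstrained method does not need the assumption. This conclusion is stable under small subgradient errors. Where $c=0$, and again with exact subgradients, the Fritz John residual is at most $m/(1-m)$ times the diameter of the subdifferential of $f$ or $c$, with $m$ the descent parameter. For every $m>1/2$ we construct a planar problem with exact oracles, and a run with bounded varying prox and penalty parameters, whose limit is not a Fritz John point.

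**Keywords** Constrained optimization · Nonconvex optimization · Lower-$C^1$ function · Proximal bundle method · Convexification parameter

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

Our subject is the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le0,\quad x\in\mathcal X,\tag{1.1}$$

where $\mathcal X\subset\mathbf R^p$ is convex and compact, and $f,c$ are lower-$C^1$ near $\mathcal X$. Maxima of compactly parametrized families of $C^1$ functions, as in semi-infinite programming, are the typical examples.

Redistributed bundle methods [5,6] build cutting planes for the data plus $\frac{\mu_k}2\|\cdot-x^k\|^2$, where $x^k$ is the stability center. The convexification parameter $\mu_k$ is computed from the bundle so that all linearization errors become nonnegative. For lower-$C^2$ data and exact oracles it stays bounded [6,16]. Hare, Sagastizábal and Solodov [7] extended the method to lower-$C^1$ functions and inexact oracles. Lv, Pang and Meng [12] treated (1.1) through an improvement function of the kind used in [1,9]. Both analyses assume that $\{\mu_k\}$ is bounded, and support the assumption by experiments.

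The later works [8,10,11,15] concern lower-$C^2$ or weakly convex functions, for which a finite convexification exists. For lower-$C^1$ functions, convergence is known for different methods, which downshift the tangents and increase the prox-parameter by proximity control [4,13]. We know of no convergence theorem for the methods of [7,12] on this class that dispenses with the assumption.

The assumption can fail even with exact oracles (Example 6.1). We therefore ask: *does the unmodified method go wrong when $\mu_k$ is unbounded, and does the constraint affect the answer?* Suppose that the oracles are exact, that $f$ and $c$ share one bundle, and that Assumption 1 on metrics and null steps holds. Let $\bar x$ be an accumulation point of the centers and $\Theta(\bar x)$ its stationarity residual. We prove the following.

- If $c(\bar x)\neq0$, then $\Theta(\bar x)=0$. This covers the unconstrained method. Small subgradient errors give a small residual, uniformly in the dimension (Theorem 5.1).
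- If $c(\bar x)=0$, then $\Theta(\bar x)\le\frac m{1-m}\operatorname{diam}\partial\phi(\bar x)$. Here $m$ is the descent parameter, and $\phi\in\{f,c\}$ is the function that the descent test eventually decreases (Theorem 5.2).
- For every $m>1/2$, including the value $0.55$ used in [12], there is a problem and an admissible run whose limit satisfies $c(\bar x)=0$ and $\Theta(\bar x)>0$ (Theorem 6.1).

Exact function values cannot be dispensed with (Example 6.2). We do not know whether $\Theta(\bar x)>0$ is possible for $m\le1/2$.

The proofs rest on one observation. Near a nonstationary point, $\mu_k$ can blow up only if serious steps keep landing beside trial points that were rejected earlier. Such steps are almost exact proximal steps. Off the constraint boundary they make some tail of the trajectory almost straight, and a straight tail cannot contain enough rejected points. An active constraint can keep bending the trajectory.

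Sections 2 and 3 fix the setting and state the algorithm. Section 4 describes a run near a nonstationary accumulation point. The convergence theorems are in Sect. 5 and the examples in Sect. 6.

## 2 Background, assumptions and notation

### 2.1 Background and assumptions

We write $B_\rho(x)$ for a closed ball, $\partial$ for the Clarke subdifferential and $N_{\mathcal X}$ for the normal cone. Let $f,c$ be lower-$C^1$ on an open set containing a convex compact neighborhood $\mathcal X'$ of $\mathcal X$. A lower-$C^1$ function $\varphi$ is locally Lipschitz and directionally differentiable. Moreover [3,14], for each $\theta>0$ every point has a neighborhood in which

$$\varphi(u)\ge\varphi(y)+\langle g,u-y\rangle-\theta\|u-y\|\quad\text{for all } g\in\partial\varphi(y).\tag{2.1}$$

Let $\mathcal D(x)$ be $\partial f(x)$ if $c(x)<0$, $\partial c(x)$ if $c(x)>0$, and $\operatorname{conv}(\partial f(x)\cup\partial c(x))$ if $c(x)=0$. Define

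$$\Theta(x):=\operatorname{dist}\big(0,\mathcal D(x)+N_{\mathcal X}(x)\big).$$

We call $x$ *stationary* if $\Theta(x)=0$. At feasible points this is the Fritz John condition, with zero multiplier for an inactive constraint. At infeasible points it is stationarity of $c$ on $\mathcal X$.

### 2.2 Available information

At a trial point $y^j$ the oracle returns, for $\varphi\in\{f,c\}$, the value $\varphi(y^j)$ and a vector $g^j_\varphi\in\partial\varphi(y^j)+B_{\bar\varepsilon}(0)$, where $0\le\bar\varepsilon\le1$. We choose $L$ so that $L-1$ is a Lipschitz constant of $f$ and $c$ on $\mathcal X'$. Thus $\|g_\varphi^j\|\le L$.

**Lemma 2.1** *Let $\theta>\bar\varepsilon$. There is $K>0$ such that, for $\varphi\in\{f,c\}$, $y\in\mathcal X$, $u\in\mathcal X'$ and $g\in\partial\varphi(y)+B_{\bar\varepsilon}(0)$,*

$$\varphi(u)\ge\varphi(y)+\langle g,u-y\rangle-\theta\|u-y\|-K\|u-y\|^2.\tag{2.2}$$

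*If $\bar x\in\mathcal X$ is fixed, $D=\|y-\bar x\|$ is small enough and $t\in[0,1]$, then*

$$\langle g,y-\bar x\rangle\le\varphi(y)-\varphi(\bar x)+2\theta D,\tag{2.3}$$

$$\varphi(y+t(\bar x-y))\le\varphi(y)-t\big(\varphi(y)-\varphi(\bar x)\big)+3\theta tD.\tag{2.4}$$

*Proof* By (2.1) with $\theta-\bar\varepsilon$ and compactness, there is $\rho>0$ such that (2.2) holds with $K=0$ when $\|u-y\|\le\rho$. The choice $K=2L/\rho$ covers the other pairs.

Inequality (2.3) is a form of semismoothness [14]. Apply (2.2) with $u=2y-\bar x$. Both $\varphi(u)-\varphi(y)$ and $\varphi(y)-\varphi(\bar x)$ equal $\varphi'(\bar x;y-\bar x)+o(D)$, which gives (2.3).

For (2.4), apply (2.2) at the point $y+t(\bar x-y)$ with $u=y$ and with $u=\bar x$. Combine the two inequalities with weights $1-t$ and $t$. The error term is $t(1-t)(2\theta D+KD^2)$. □

## 3 Defining the algorithm

### 3.1 The model

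Let $x=x^k$ be the center. If $c(x)\le0$, set

$$\phi=f,\qquad b_f=0,\qquad b_c=-c(x).$$

If $c(x)>0$, set

$$\phi=c,\qquad b_c=0,\qquad b_f=(1+s_k-t_k)c(x).$$

The penalty parameters satisfy $t_k\in[0,1]$ and $s_k-t_k\ge\varpi>0$. We call $\phi$ the *leading function*. The other function has offset $b\ge|c(x)|$. The improvement function of [12], minus its value at $x$, is

$$H_k(y)=\max_{\varphi\in\{f,c\}}\{\varphi(y)-\varphi(x)-b_\varphi\}.$$

For $j$ in the bundle index set $J_k$, let $e_{\varphi,j}=\varphi(x)-\varphi(y^j)-\langle g_\varphi^j,x-y^j\rangle$. With a constant $\iota>0$, the convexification parameter is

$$\mu_k=\iota+\max\Big\{0,\ \max_{\varphi,\ j\in J_k,\ y^j\ne x}\frac{-2e_{\varphi,j}}{\|y^j-x\|^2}\Big\}.\tag{3.1}$$

Each pair $i=(\varphi,j)$ gives an affine *cut*

$$\psi_i(y)=\varphi(y^j)+\langle g^j_\varphi,y-y^j\rangle-\varphi(x)-b_\varphi+\frac{\mu_k}2\big(\|y-x\|^2-\|y-y^j\|^2\big).\tag{3.2}$$

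The model is $\Psi_k=\max_i\psi_i$. We abbreviate the data of cut $i$ by $g_i$, $e_i$, $b_i$ and $d_i=y^j-x$.

### 3.2 The proximal bundle method

Let $\|u\|_k^2=\langle u,M_ku\rangle$, with $M_k$ symmetric positive definite.

**Algorithm 3.1**

*Step 0 (Initialization).* Choose $x^0=y^0\in\mathcal X$, $m\in(0,1)$ and $\iota>0$. Put $J_0=\{0\}$.

*Step 1 (Trial point).* Compute
$$y^{k+1}=\arg\min_{y\in\mathcal X}\Big\{\Psi_k(y)+\tfrac12\|y-x^k\|_k^2\Big\}$$
and simplicial multipliers $\lambda_i$ of the cuts. Put $\bar\psi_k=\sum\lambda_i\psi_i$ and $\delta_k=-\bar\psi_k(x^k)+\|y^{k+1}-x^k\|_k^2$.

*Step 2 (Stopping test).* Stop if $\delta_k=0$.

*Step 3 (Acceptance test).* The step is serious if $\phi(y^{k+1})\le\phi(x^k)-m\delta_k$ and, in case $\phi=f$, also $c(y^{k+1})\le0$. Then $x^{k+1}=y^{k+1}$, and the metric and penalty parameters may be changed. Otherwise the step is null: the center and the penalty parameters are kept, and $M_{k+1}\succeq M_k$.

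*Step 4 (Bundle management).* Choose $J_{k+1}\subset J_k\cup\{k+1\}$ containing $k+1$, the index of $x^k$, and every index that has a cut with positive multiplier. Increase $k$ and return to Step 1.

This is Algorithm 3.1 of [12] with zero stopping tolerance, equal index sets for $f$ and $c$, and no reinsertion of discarded points. If $c$ is a sufficiently negative constant and $M_k$ is scalar, it is the method of [7] with the least admissible convexification parameter.

**Assumption 1** (i) There are $0<\underline\eta\le\bar\eta$ with $\underline\eta I\preceq M_k\preceq\bar\eta I$ for all $k$.

(ii) If the run ends with infinitely many null steps, then either $\Psi_{k+1}\ge\bar\psi_k$ at all of them, or $\mu_{k+1}\ge\mu_k$ at all of them.

The first alternative in (ii) is condition (4.4) of [12]. The second holds, for instance, when null steps discard nothing. If the algorithm stops, we regard its last center as the accumulation point.

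**Lemma 3.1** *Write $x=x^k$ and $y=y^{k+1}$, and let $\hat g$ be the oracle subgradient of $\phi$ at $x$. Then*

$$\Big\langle\sum\lambda_i(g_i+\mu_kd_i)+M_k(y-x),\,u-y\Big\rangle\ge0\quad\text{for all }u\in\mathcal X,\tag{3.3}$$

$$\langle\hat g,y-x\rangle\le\Psi_k(y)\le-\delta_k,\qquad\underline\eta\|y-x\|^2\le\delta_k\le L\|y-x\|,\tag{3.4}$$

$$\delta_k\ge\sum\lambda_i\Big(b_i+e_i+\frac{\mu_k}2\|d_i\|^2\Big)\ge\sum\lambda_i\Big(b_i+\frac\iota2\|d_i\|^2\Big).\tag{3.5}$$

*If $y$ is interior to $\mathcal X$, then $\delta_k=-\Psi_k(y)$.*

*Proof* Relation (3.3) is the optimality condition of Step 1. Since $\Psi_k(y)=\bar\psi_k(y)$, taking $u=x$ gives $\Psi_k(y)\le-\delta_k$, with equality at interior points. The $\phi$-cut of the center is $\langle\hat g,\cdot-x\rangle$. The remaining inequalities follow from (3.1) and the definition of $\delta_k$. □

## 4 Asymptotic analysis

Throughout this section Assumption 1 holds, $a>0$, and $\bar x$ is an accumulation point of the centers with

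$$\Theta(\bar x)>a+4\theta,\qquad\bar\varepsilon<\theta.\tag{4.1}$$

In particular $a<L$. The letter $C$ denotes constants that depend only on $a,L,m$. We take $\theta\le1$ below a threshold that depends only on the same three numbers. Neighborhoods, and the meaning of "large" for indices, may depend on everything.

**Lemma 4.1** *There are $\rho,\delta_*>0$ such that $x^k\in B_\rho(\bar x)$ implies $\delta_k\ge\min\{\delta_*,a^2/(2\mu_k)\}$.*

*Proof* Let $\bar g$ be the least-norm element of $\mathcal D(\bar x)+N_{\mathcal X}(\bar x)$. The vector $-\bar g/\|\bar g\|$ is tangent to $\mathcal X$ at $\bar x$. Its inner product with each element of $\mathcal D(\bar x)$ is at most $-\Theta(\bar x)$. Hence there is $\tilde x\in\mathcal X\setminus\{\bar x\}$ such that $v(y)=(\tilde x-y)/\|\tilde x-y\|$ satisfies $\langle g,v(\bar x)\rangle<-a-4\theta$ for $g\in\mathcal D(\bar x)$.

By outer semicontinuity, for small $\rho$ we have $\langle g_\varphi^j,v(y)\rangle\le-a-3\theta$ whenever $y,y^j\in B_{2\rho}(\bar x)$ and $\varphi$ occurs in $\mathcal D(\bar x)$. If $c(\bar x)\ne0$, we also require $c(\cdot)/c(\bar x)\ge1/2$ on $B_\rho(\bar x)$. The function not occurring in $\mathcal D(\bar x)$ then has offset at least $|c(\bar x)|/2$.

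Let $x^k\in B_\rho(\bar x)$ and $\delta_k<\delta_*$, and put $\bar d=\sum\lambda_i\|d_i\|$. By (3.5), the cuts not covered by the preceding bound have total weight $O(\delta_*)$. By (3.4) and (3.5), $\bar d$ and $\|y^{k+1}-x^k\|$ are $O(\sqrt{\delta_*})$. For small $\delta_*$ we thus have $K\bar d\le\theta/4$, and (3.3) with $u=\tilde x$ gives $\mu_k\bar d\ge a+\frac52\theta$. In particular $\mu_k>2K$.

By (2.2), $e_i\ge-\theta\|d_i\|-K\|d_i\|^2$. So (3.5) and Jensen's inequality yield

$$\delta_k\ge\Big(\frac{\mu_k}2-K\Big)\bar d^{\,2}-\theta\bar d\ge\frac{a\bar d}2\ge\frac{a^2}{2\mu_k}.\qquad\square$$

The next lemma shows that a large parameter is always caused by a point older than the center.

**Lemma 4.2** *There is $\mu_*$ with the following property. Let $x^k\in B_\rho(\bar x)$ and $\mu_k\ge\mu_*$, and let $k_0$ be the first iteration with this center. Then $k_0\ge1$, and some $j\in J_{k_0-1}$ satisfies $0<\|y^j-x^k\|\le4\theta/\mu_k$.*

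*Proof* Take $\mu_*=\max\{2\iota+4K,\ a^2/(2\delta_*)\}$, and choose $l\in[k_0,k]$ maximizing $\mu_l$. Let $j\in J_l$ attain the maximum in (3.1), and put $r=\|y^j-x^k\|>0$. By (2.2), $\mu_l-\iota\le2\theta/r+2K$, so $r\le4\theta/\mu_l$.

If $j>k_0$, then (3.4) and Lemma 4.1 give $Lr\ge\delta_{j-1}\ge a^2/(2\mu_l)$. This is impossible when $8L\theta<a^2$. Since $y^{k_0}=x^k$, we get $j<k_0$. Step 4 then gives $j\in J_{k_0-1}$. □

### 4.1 Infinitely many serious steps

Let $z_0,z_1,\dots$ be the successive centers. Feasibility is never lost, so the leading function $\phi$ is eventually fixed. We consider only indices beyond that point. Put

$$\Delta_n=\phi(z_n)-\phi(z_{n+1}),\qquad\ell_n=\|z_n-z_{n+1}\|,$$

$$F_n=\phi(z_n)-\phi(\bar x),\qquad D_n=\|z_n-\bar x\|.$$

Let $\nu_n$, $\hat\delta_n$ and $\hat\Psi_n$ be $\mu_k$, $\delta_k$ and $\Psi_k$ at the iteration that produces $z_{n+1}$. Then $\Delta_n\ge m\hat\delta_n>0$ and $F_n=\sum_{l\ge n}\Delta_l$. In particular $\Delta_n\to0$ and $\ell_n\to0$.

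Let $n$ be large and $z_n\in B_\rho(\bar x)$. By Lemmas 4.1 and 4.2, the bundle that produced $z_n$ contains a point $w_n$ such that

$$\nu_n\hat\delta_n\ge a^2/2,\qquad0<r_n:=\|w_n-z_n\|\le C\theta\Delta_n.\tag{4.2}$$

**Lemma 4.3** *The sequence $z_n$ converges to $\bar x$, and for large $n$*

$$a\ell_n\le\Delta_n+3Lr_{n+1},\qquad F_n/L\le D_n\le CF_n.\tag{4.3}$$

*Proof* Let $n$ be large with $z_n,z_{n+1}\in B_\rho(\bar x)$, and write $r=r_{n+1}$. Evaluating the $\phi$-cut of $w_{n+1}$ at $z_{n+1}$ gives

$$-\Delta_n-2Lr+\frac{\nu_n}2(\ell_n^2-r^2)\le\hat\Psi_n(z_{n+1})\le-\hat\delta_n.\tag{4.4}$$

If $\ell_n\ge r$, then (4.2) and the arithmetic–geometric mean inequality give

$$\hat\delta_n+\frac{\nu_n}2(\ell_n^2-r^2)\ge a\sqrt{\ell_n^2-r^2}\ge a(\ell_n-r).\tag{4.5}$$

The first inequality in (4.3) follows, and it is trivial if $\ell_n<r$. Hence

$$\ell_n\le C(\Delta_n+\Delta_{n+1}).\tag{4.6}$$

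Choose a large $N$ such that $z_N\in B_{\rho/4}(\bar x)$, $2CF_N<\rho/4$, and $\ell_n<\rho/2$ for $n\ge N$. By (4.6) and induction, all later centers lie in $B_{\rho/2}(\bar x)$. So the sequence has finite length and converges to $\bar x$, and $D_n\le\sum_{l\ge n}\ell_l\le CF_n$. □

Call $n$ a *return* if $r_{n+1}\le\sqrt\theta\,\Delta_n$. By (4.2),

$$\Delta_n\le C\sqrt\theta\,\Delta_{n+1}\le\Delta_{n+1}\quad\text{if $n$ is large and not a return}.\tag{4.7}$$

Since $\Delta_n\to0$, there are infinitely many returns. Let $\hat g_i$ denote the oracle subgradient of $\phi$ at $z_i$.

**Lemma 4.4** *For every large return $n$ there is $i=i(n)\le n$, with $i(n)\to\infty$, such that*

$$(1-2L\sqrt\theta)(F_i-F_{n+1})\le m\langle\hat g_i,z_i-z_{n+1}\rangle.\tag{4.8}$$

*Proof* Put $w=w_{n+1}$ and $r=r_{n+1}$. Since $r\le C\theta F_{n+1}<D_{n+1}$, the points $w_{n+1}$ tend to $\bar x$ without being equal to it. Their indices therefore tend to infinity. So $w$ was generated from a center $z_i$ with $i\le n$ and $i\to\infty$.

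We have $\phi(w)\le\phi(z_{n+1})+Lr<\phi(z_n)$, so $w$ was rejected. Infeasibility was not the reason. Indeed, if $\phi=f$, evaluate the $c$-cut of $w$ at $z_{n+1}$. With (4.5) and $r\le L\sqrt\theta\,\ell_n$, this gives $c(w)\le Lr-a(\ell_n-r)<0$.

Thus the decrease was insufficient, and (3.4) gives $\phi(z_i)-\phi(w)<m\langle\hat g_i,z_i-w\rangle$. Replacing $w$ by $z_{n+1}$ costs at most $2Lr\le2L\sqrt\theta(F_i-F_{n+1})$. □

The next lemma is the only step that requires $c(\bar x)\ne0$. Up to small errors, it says that each step is as steep as the chord to $\bar x$.

**Lemma 4.5** *Suppose that $c(\bar x)\neq0$, and let $S_n=F_n/D_n$. For large $n$,*

$$S_n\ell_n\le\Delta_n+C\theta(\Delta_n+\Delta_{n+1}).\tag{4.9}$$

*Proof* Write $\ell=\ell_n$, $r=r_{n+1}$ and $\nu=\nu_n$. If $r>\ell/2$, the claim follows from $S_n\le L$ and (4.2). Let $r\le\ell/2$. Then (4.4) gives $\nu\ell\le6L$, while (3.4) and (4.2) give $\nu\ell\ge a^2/(2L)$.

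Let $u$ be the point of the segment $[z_n,\bar x]$ at distance $\ell'=\min\{\ell,D_n\}$ from $z_n$. For large $n$ we have $\nu\ge4K$. Apply (2.2) to each cut (3.2), and use $\theta t-\nu t^2/4\le\theta^2/\nu$. This gives

$$\hat\Psi_n(u)\le\max_\varphi\{\varphi(u)-\varphi(z_n)-b_\varphi\}+\frac\nu2\ell'^2+\frac{\theta^2}\nu.$$

For large $n$ the offset of the nonleading function exceeds $2L\ell$. The maximum is then attained by $\phi$, and by (2.4) it is at most $-S_n\ell'+3\theta\ell$.

Optimality of $z_{n+1}$ gives $\hat\Psi_n(z_{n+1})\le\hat\Psi_n(u)+\bar\eta\ell^2/2\le\hat\Psi_n(u)+\theta\ell$ for large $n$. Together with (4.4), this yields

$$(S_n\ell'-\Delta_n)+\frac\nu2(\ell^2-\ell'^2)\le C(\theta\ell+r).$$

If $\ell'<\ell$, the first bracket equals $F_{n+1}>0$, and so $\ell-\ell'\le C(\theta\ell+r)$. In either case $S_n\ell\le\Delta_n+C(\theta\ell+r)$. Now use (4.2) and (4.6). □

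### 4.2 Infinitely many consecutive null steps

**Lemma 4.6** *Under (4.1) there are infinitely many serious steps.*

*Proof* Otherwise $\bar x$ is the last center. By Lemma 4.1 the algorithm does not stop. By Lemma 4.2, $\{\mu_k\}$ is bounded, since only finitely many points are older than $\bar x$. Lemma 4.1 then bounds $\delta_k$ away from zero. We contradict this by the usual null-step argument; compare [12, Sect. 4.2].

By Assumption 1(ii) and Step 4, $\Psi_{k+1}\ge\bar\psi_k-\epsilon_k$ on $\mathcal X$, with $\sum\epsilon_k<\infty$. In the second alternative one takes $\epsilon_k=\frac12(\mu_{k+1}-\mu_k)(\operatorname{diam}\mathcal X)^2$. Let $v_k\le0$ be the optimal value in Step 1. The point $y^{k+1}$ also minimizes $\bar\psi_k+\frac12\|\cdot-\bar x\|_k^2$ on $\mathcal X$, so

$$v_{k+1}\ge v_k+\tfrac12\underline\eta\|y^{k+2}-y^{k+1}\|^2-\epsilon_k.$$

Hence $v_k$ converges and $y^{k+2}-y^{k+1}\to0$.

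At a null step, $\Psi_{k+1}(y^{k+1})\ge H_k(y^{k+1})>-m\delta_k$, whereas $\Psi_k(y^{k+1})\le-\delta_k$. The models are uniformly Lipschitz, so $v_{k+1}\ge v_k+(1-m)\delta_k-o(1)$. Thus $\delta_k\to0$. □

## 5 Convergence results

Neither theorem of this section assumes that $\{\mu_k\}$ is bounded.

**Theorem 5.1** *For every $a>0$ there is $\varepsilon_0>0$, depending only on $a,L,m$, with the following property. Let Algorithm 3.1 run under Assumption 1, with exact function values and $\bar\varepsilon\le\varepsilon_0$. Let $\bar x$ be an accumulation point of the centers. If $c(\bar x)\ne0$, or if the centers do not converge, then $\Theta(\bar x)\le2a$.*

*In particular, if $\bar\varepsilon=0$, every such point is stationary.*

*Proof* Fix a small $\theta\le a/4$, depending only on $a,L,m$, and put $\varepsilon_0=\theta/2$. Suppose that $\Theta(\bar x)>2a$, so that (4.1) holds. By Lemmas 4.6 and 4.3, there are infinitely many serious steps and $z_n\to\bar x$. It remains to exclude $c(\bar x)\ne0$.

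*The gaps $F_n$ decrease at a bounded rate.* Put $\kappa=(1-m)/4$. For a large return $n$ and $i=i(n)$, inequality (4.8) gives

$$(1+2\kappa)(F_i-F_{n+1})\le\langle\hat g_i,z_i-z_{n+1}\rangle.\tag{5.1}$$

By (2.3) and (4.3),

$$\langle\hat g_i,z_i-\bar x\rangle\le(1+C\theta)F_i.\tag{5.2}$$

The right side of (5.1) is therefore at most $(1+\kappa)F_i+CF_{n+1}$. Hence there is $Q\ge2$, depending only on $a,L,m$, such that

$$F_{i(n)}\le QF_{n+1}.\tag{5.3}$$

With (4.7), it follows that $F_n\le QF_{n+1}$ for all large $n$.

*Some tail is almost straight.* The slopes $S_n$ lie in $[1/C,L]$. By considering their lower limit, choose a large $N$ such that $S_n\ge S_N-\theta$ for all $n\ge N$. Put

$$S=S_N,\qquad u_n=z_n-z_{n+1},\qquad v=(z_N-\bar x)/F_N.$$

Then $e=Sv$ is a unit vector. By (4.9) and (4.6), for $n\ge N$ there are numbers $\alpha_n\ge\max\{S\|u_n\|,\Delta_n\}$ with $\sum_{n\ge N}(\alpha_n-\Delta_n)\le C\theta F_N$. We have

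$$\|Su_n-\alpha_ne\|^2\le2\alpha_n\big(\alpha_n-S\langle u_n,e\rangle\big),\qquad\sum_{n\ge N}S\langle u_n,e\rangle=F_N.$$

The Cauchy–Schwarz inequality now gives

$$\sum_{n\ge N}\zeta_n\le C\sqrt\theta F_N,\qquad\text{where }\zeta_n:=\|u_n-\Delta_nv\|.\tag{5.4}$$

*Returns are incompatible with this tail.* Let $N_1>N$ be the first index with $F_{N_1}\le F_N/Q$. Let $N_2>N_1$ be the first index with $F_{N_2}\le F_{N_1}/2$. Then $F_{N_1}\ge F_N/Q^2$, so

$$\sum_{N_1\le n<N_2}\Delta_n\ge\frac{F_N}{2Q^2}.\tag{5.5}$$

Let $n\in[N_1,N_2)$ be a return and $i=i(n)$. By (5.3), $i>N$. Also $F_i\ge F_n\ge F_N/(2Q^2)$. Hence (5.4) gives $\|z_i-\bar x-F_iv\|\le C\sqrt\theta F_i$. With (5.2) we get $\langle\hat g_i,v\rangle\le1+\kappa$. Substitution in (5.1) yields

$$\kappa\sum_{l=i}^n\Delta_l\le L\sum_{l=i}^n\zeta_l.$$

A finite family of intervals has a subfamily with the same union that covers each point at most twice. Apply this to the intervals $[i(n),n]$. By (5.4), the returns contribute at most $C\sqrt\theta F_N$ to the sum in (5.5). By (4.7), so do the other indices. Thus $1/(2Q^2)\le C\sqrt\theta$, which is false for small $\theta$. □

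At an active constraint, the descent parameter controls the residual.

**Theorem 5.2** *Let Algorithm 3.1 run under Assumption 1 with exact oracles. Put $\phi=f$ if some center is feasible, and $\phi=c$ otherwise. Every accumulation point $\bar x$ of the centers with $c(\bar x)=0$ satisfies*

$$\Theta(\bar x)\le\frac m{1-m}\operatorname{diam}\partial\phi(\bar x).$$

*In particular, $\bar x$ is a Fritz John point if $\partial\phi(\bar x)$ is a singleton.*

*Proof* Let $0<a<\Theta(\bar x)$, so that (4.1) holds for all small $\theta$. Take a large return $n$, and put $i=i(n)$ and $W=F_i-F_{n+1}$. Sum the first inequality of (4.3) from $i$ to $n$. Use (4.2) for $r_{i+1},\dots,r_n$ and the definition of a return for $r_{n+1}$. We obtain

$$a\|z_i-z_{n+1}\|\le(1+C\sqrt\theta)W.$$

Lebourg's mean value theorem [2, Theorem 2.3.7] gives $W=\langle g,z_i-z_{n+1}\rangle$, with $g$ a subgradient of $\phi$ at a point of $[z_i,z_{n+1}]$. By outer semicontinuity, $\|\hat g_i-g\|\le\operatorname{diam}\partial\phi(\bar x)+\theta$ for large $n$. So (4.8) implies

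$$1-2L\sqrt\theta\le m+m\big(\operatorname{diam}\partial\phi(\bar x)+\theta\big)\frac{1+C\sqrt\theta}a.$$

Let $\theta\to0$ and then $a\to\Theta(\bar x)$. □

## 6 Examples

### 6.1 Failure at an active constraint

**Theorem 6.1** *Let $m\in(1/2,1)$ and $\iota>0$. Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are a box $\mathcal X\subset\mathbf R^2$, functions $f,c$ and a run of Algorithm 3.1 with exact oracles such that:*

- *each of $f,c$ is a convex polyhedral function plus a $C^1$ function whose gradient has modulus $O(\omega)$;*
- *$M_k=\eta_kI$, $t_k=0$, the $s_k$ are bounded, and Assumption 1 holds;*
- *the centers converge to an interior point $\bar x$ of $\mathcal X$ with $c(\bar x)=0$, $0\notin\partial c(\bar x)$ and $\Theta(\bar x)>0$.*

The condition on $\omega$ cannot be removed. With a Lipschitz gradient, $\{\mu_k\}$ is bounded, and Lemmas 4.1 and 4.6 give stationarity.

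*Proof* We use coordinates $(X,\tau)$ with squared norm $X^2+\varsigma^2\tau^2$, which is Euclidean after rescaling the second axis. Fix $q\in(3/4,1)$ with $m(1+q)>1$, and put $P=2q/(1+q)\in(q,1)$. We choose small positive numbers $\beta$, $h$, $\varsigma$, $\eta_*$ and then $r_1,r_2,\dots$, in this order. It suffices to obtain one value of $\iota$, since multiplying $f,c,\iota,M_k$ by a common positive constant leaves the iterates unchanged.

**Part 1: the functions and the centers.** Define

$$\Lambda_0=hX+(1-h-\tfrac23h^2)\tau,\qquad\Lambda_1=h^2X+(1-h^2)\tau,$$

$$\Lambda_2=PX+\beta\tau,\qquad\Lambda_3=\Lambda_2+\tfrac34\beta\big((q-\tfrac\beta5)X-\tau\big).$$

The indices of these forms are read modulo 4, and $P_n$ is the coefficient of $X$ in $\Lambda_n$. Put

$$c_0=\max_n\Lambda_n,\qquad c=c_0+E,\qquad f=c-R\tau,$$

where $R$ is large and $E$ is constructed in Part 2. The function $E$ vanishes near every center, and $E(0)=0$, $\nabla E(0)=0$. All subgradients of $f$ and $c$ at $0$ thus have $X$-component at least $h^2$. So $\bar x=0$ has the stated properties.

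Let $\gamma=q-2\beta$. The centers $z_{4j},\dots,z_{4j+3}$ will be $\gamma^j$ times the points

$$(1+h,\,1+h^3),\qquad(1,1),\qquad(1-O(h),\,q),\qquad(1-O(\sqrt h),\,q-\beta).$$

The two unspecified coordinates are fixed in Part 3. Both coordinates of $z_n=(X_n,\tau_n)$ decrease strictly, and $c(z_n)>0$. Direct evaluation shows that $\Lambda_n$ is the only maximal form at $z_n$. To leading order, in units of $\gamma^j$, it also gives the following values.

| $n \bmod 4$ | $\Delta_n=c(z_n)-c(z_{n+1})$ | $\Lambda_n(z_n-z_{n+1})$ | ratio |
|---|---|---|---|
| 0 | $h^2/3$ | $h^2$ | $1/3$ |
| 1 | $1-P$ | $1-q$ | $1/(1+q)$ |
| 2 | $2\beta^2/5$ | $\beta^2$ | $2/5$ |
| 3 | $P-q$ | $P(1-q)$ | $1/2$ |

All four ratios are less than $m$.

*Cycle $n$* consists of the iterations with center $z_n$. During it, $\mu_k$ and the prox-parameter will have constant values, denoted $\nu_n$ and $\eta_n$. Choose $1+s_k=R(\tau_n-\tau_{n+1})/c(z_n)$, which is bounded, and at least 2 for large $R$. Each $f$-cut is then the corresponding $c$-cut plus $R(\tau_{n+1}-\tau)$.

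Part 3 gives $\gamma^j\nu_n=O(1/h)$. For small $\varsigma$, the $\tau$-derivative of each $c$-cut plus the prox term therefore lies in $(0,R)$ on the line $\tau=\tau_{n+1}$. Hence the minimizer along this line solves the subproblem. We parametrize the line by $y(d)=(X_n-d,\tau_{n+1})$ and consider only $c$-cuts. The trial points will be bounded, and we take $\mathcal X$ large enough to contain them and $0$ in its interior. Thus $\delta_k=-\Psi_k(y^{k+1})$.

**Part 2: from a rejected point to the next center.** Put $d_n^*=X_n-X_{n+1}$. Let $w_n=z_n+(\xi_n,0)$, where $\xi_n=r_n$ if $n\equiv1\pmod 4$ and $\xi_n=-r_n$ otherwise. Part 3 determines the parameters from $c_0$ and the $r_n$ alone, so that

$$(\nu_n+\eta_n)d_n^*=P_{n+1},\qquad(\nu_n-\nu_{n-1})\xi_n>0,\qquad\nu_n\ge\nu_0=:\iota.\tag{6.1}$$

Let $E=\sum_{n\ge1}E_n$, where $E_n$ is an affine function times a smooth cutoff, supported in $B_{r_n/2}(w_n)$, with

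$$E_n(w_n)=\Big(\frac{\nu_n-\iota}2-\nu_{n-1}\Big)r_n^2,\qquad\nabla E_n(w_n)=-\nu_{n-1}(w_n-z_n).$$

Its Hessian has a bound $A_n$ independent of the radii. Hence $\nabla E_n$ has modulus $2A_n\min\{r,r_n\}$. Choose $r_n$ so small that $2A_nr_n\le2^{-n}\omega(r_n)$. By concavity of $\omega$, the function $E$ is $C^1$ and its gradient has modulus $\omega$. For small $r_n$, the supports are disjoint and contain no trial points other than the $w_n$.

Besides the points required by Step 4, we keep $w_n$ throughout cycle $n$. For $n\equiv0,1\pmod4$ we also carry the trial point preceding $w_{n+1}$ into cycle $n+1$. Everything else is discarded. Three facts follow.

(a) At $z_n$, the linearization error of $w_n$ is $-\frac12(\nu_n-\iota)r_n^2$. That of $w_{n+1}$ is $(\Lambda_n-\Lambda_{n+1})(z_n)+O(r_{n+1})>0$. All others are nonnegative, because $c_0$ is convex. So (3.1) gives $\mu_k=\nu_n$ throughout cycle $n$.

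(b) The cut of $w_n$ minus the cut of $z_n$ equals $-\frac\iota2r_n^2-(\nu_n-\nu_{n-1})\xi_nd$. This is negative for $d\ge0$, so $w_n$ is never active in cycle $n$.

(c) If $w_{n+1}$ occurs as a null step in cycle $n$, the next trial point is $z_{n+1}$, and it is accepted. Indeed, by (6.1), the new cut plus the prox term has zero derivative at $d_n^*$. The new cut has value $-\Delta_n+\frac{\nu_n}2\|z_{n+1}-z_n\|^2+O(r_{n+1}^2)$ there. Since $w_{n+1}$ was rejected, the older cuts are at most $-\Delta_n/m+O(r_{n+1})$ there. So only the new cut is active, and $\delta_k\le\Delta_n$.

**Part 3: reaching $w_{n+1}$ by null steps.** In period $j$ we multiply points and function values by $\gamma^{-j}$. This multiplies $\nu_n$ and $\eta_n$ by $\gamma^j$. We relabel the cycles of the period as $0,\dots,3$ and drop the subscript on $\nu$ and $\eta$ within a cycle. All estimates are uniform in $j$.

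Let $\psi$ be the cut of the center in cycles 0, 1 and 2, and the cut of the previous center in cycle 3. Write $-\bar P<0$ for its slope in $d$. Define the quadratics

$$\Phi_i(d)=\Lambda_i(y(d))-c(z_n)+\frac\nu2\|y(d)-z_n\|^2-\psi(y(d)).$$

If $c=\Lambda_i$ near a trial point $y(d)$, its cut is $\psi$ plus the tangent to $\Phi_i$ at $d$. This cut crosses $\psi$ at the Newton iterate $d'=d-\Phi_i(d)/\Phi_i'(d)$. The crossing is the next trial point provided that the new cut increases with $d$, that $0\le\eta d'\le\bar P$, and that the other cuts are lower there.

*Cycles 0 and 3.* The next center is prescribed, and $\nu=P_{n+1}/d_n^*-\eta$. Put $d_0=d_n^*-\xi_{n+1}$, so that $y(d_0)=w_{n+1}$.

We first check that $\psi$ is the largest initial cut for $d\ge d_0$. In cycle 0, we have $\Lambda_3<\Lambda_0$ there, and the quadratic term of (3.2) is negative for the previous center, if there is one. In cycle 3, $\Lambda_2-\Lambda_3$ is at least a fixed positive multiple of $\beta(1+d)$, while that quadratic term is $O(h)(1+d)$.

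Run Newton's method backwards:

$$d_{l+1}=d_l+\sqrt{2\Phi_1(d_l)/\nu}.$$

For $d\ge d_0$ we have $\Phi_1(d)\ge\nu d^2/2$. Hence $2d_l\le d_{l+1}\le2d_l+C_h$, with $C_h$ independent of $j$ and of small $\eta$. For $l\ge1$ the point $y(d_l)$ has $X<\tau$, and so $c_0=\Lambda_1$ near it. Its cut has slope $\nu d_l-h^2>0$.

Both $d_J$ and $\bar P$ depend continuously on $\eta$. For each large $J$, the intermediate value theorem gives a solution of $\eta d_J=\bar P$, with $2^J\eta$ between two positive constants. Take $J$ with $\gamma^j\eta_*\le2^{-J}<2\gamma^j\eta_*$. The unscaled prox-parameters are then bounded and bounded away from zero.

The trial points are $y(d_J),\dots,y(d_0)$, since each earlier tangent is negative to the left of its zero. By the table, $y(d_0)$ is a null step; in cycle 3, $\psi$ agrees there with the cut of the center to leading order. Beyond $d_0$, the decrease of $c_0$ grows at rate at most $P_{n+1}<m\bar P$. So all these steps are null.

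We get $\nu_0\approx h$ and $\nu_3\approx h/(1-\gamma)$. In cycle 0, $\Phi_1(d_0)\approx\frac23h^2$. Thus the carried point $y(d_1)$ equals $z_1-(u,0)$ with $u\asymp\sqrt h$.

*Cycle 1.* Take $\eta=\gamma^j\eta_*$ and $\nu\in[4(P-q)/u^2,\ 16(P-q)/u^2]$, so that $\nu\asymp1/h$. The cut of the carried point is $\psi+\nu u(d-u/2)$. The cut of $z_0$ is at most $\psi+O(h)-\nu hd$, which is below $\psi$ at $d=u/2$. So the first trial point is $y(u/2)$, and $z_0$ is then discarded.

Near this point $c=\Lambda_2$, and its cut is increasing. The Newton iterate is

$$d'=\frac{\nu u^2/8-\Phi_2(0)}{\nu u/2-P+h^2},\qquad\Phi_2(0)\approx P-q.$$

It is negative at the lower end of the range of $\nu$, and approximately $u/8$ at the upper end. The quantity $P/(\nu+\eta)-\xi_2$ is positive and of order $u^2$. So the two are equal for some $\nu=\nu_1$. Put $d_1^*=P/(\nu_1+\eta)\asymp h$. The second trial point is then $w_2$. Both steps are null by the table. The carried point $y(u/2)$ equals $z_2-(u',0)$ with $u'\asymp\sqrt h$.

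*Cycle 2.* Take $\eta=\gamma^j\eta_*$, $d_2^*=u'/2+\xi_3$ and $\nu_2=P_3/d_2^*-\eta\asymp h^{-1/2}$. The cut of the carried point is $\psi+\nu_2u'(d-u'/2)$. It is increasing, because $\nu_2u'\approx2P_3>P$. The cut of $z_1$ is below $\psi$ at $d=u'/2$, since $\Lambda_1<\Lambda_2$ there and its quadratic term is negative. So the first trial point is $y(u'/2)=w_3$, and it is null by the table.

Finally, $\nu_4\approx h/\gamma$ in the same units. Hence $\nu_0<\nu_4<\nu_3<\nu_2<\nu_1$, which proves (6.1). By (a)–(c) and induction, the algorithm generates the centers $z_n\to0$. □

### 6.2 Unbounded parameters and errors in the values

In both examples $c$ is a sufficiently negative constant, the metric is constant, and nothing is discarded.

**Example 6.1** Theorem 5.1 covers runs with unbounded $\mu_k$. Let $f(x)=|x|-|x|^{3/2}$ on $[-1/4,1/4]$, with $x^0=0$ and $g_f^0=1$. Near $0$ every model equals the cut of the center, so the method never stops. Since $0$ is optimal, all steps are null. If $\{\mu_k\}$ were bounded, the argument of Lemma 4.6 would give $y^k\to0$. But (3.1) gives $\mu_k\ge|y^k|^{-1/2}$.

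**Example 6.2** Errors can inflate $\mu_k$, as noted in [7,12]. Two arbitrarily small errors in the values suffice to defeat Theorem 5.1. Let

$$f(x)=\max\{-64x,\ -14-18x,\ 32x-88\},\qquad\mathcal X=[-5,5],$$

with $x^0=0$, $M_k=16$, $\iota=2$ and $m=0.55$. The oracle underestimates $f$ by a small $\sigma>0$ at $y^1$ and $y^3$, and is otherwise exact.

Put $r=\sigma/104$. Then $y^1=4$ and $y^2=1+r$ are null steps, and $y^3=1-r/8$ is serious. With $\varrho=9r/8$, we have $\mu_k\ge2\sigma/\varrho^2$ from then on. At $y^3+d$, the cut of $y^2$ equals $\sigma-18d+\mu_k\varrho(d-\varrho/2)$, which is positive for $d\ge\varrho/2$. The cut of the center is positive for $d<0$.

All later trial points therefore have $0\le d<\varrho/2$. Their reported decrease $18d-\sigma$ is negative. So the center remains at $y^3$, where $\Theta=18$.
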